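# Energy-Risk Tradeoffs for Distributed Classification With Conditionally Independent Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much energy distributed sensors must spend for a fusion center to classify their data at a given error-probability. We consider two Gaussian classes with known parameters and a common diagonal covariance, noiseless links, and codes of unrestricted blocklength. Energy grows either 1) linearly or 2) exponentially with a sensor's rate. Mahzoon, Li, Li, and Grover gave an achievable bound that exceeds the Bayes risk by an amount of order $\overline D^{1/3}$, where $\overline D$ is the distortion of the decision variable. We show that order $\overline D$ is achievable at the same rates, and we prove converses that hold for all codes. Our main result is that reverse-waterfilling on Fisher scores gives the minimum sum-rate to within a constant number of bits for the whole network. For equal priors, this holds for every target that improves on the best single sensor by a fixed margin. For unequal priors, the target must also be sufficiently close to the Bayes risk. The constant depends on the total Fisher score, the priors, and the margin, but not on the number of sensors or the target. When a fixed total score is spread over sensors of vanishing individual score, we determine the optimal excess risk up to a factor $1+o(1)$, uniformly over all rates. For any fixed network of at least two sensors, we give an explicit formula for the minimum sum-rate that is accurate to $1.33$ bits as the excess risk vanishes.**

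***Index Terms*—Energy-constrained classification, distributed sensing, rate allocation, CEO problem, Fisher score, converse bounds.**

## I. Introduction

Sensing systems such as neural interfaces draw many channels from one small energy supply, and they often collect data only to make a decision. The channels are not equally informative about that decision. A designer therefore needs a rule for dividing the energy among them, and needs to know how much a better rule or a better code could save.

Mahzoon, Li, Li, and Grover [1] addressed the first need for two Gaussian classes. They allocate rates so as to minimize a bound $\overline D$ on the mean-squared error of the linear decision variable. Their Theorem 1 then converts $\overline D$ into a bound on the error-probability (the "risk"), which exceeds the Bayes risk by an amount of order $\overline D^{1/3}$. They observe that the bound is loose, and they give no converse.

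This paper addresses the second need, for conditionally independent sensors with known parameters and unrestricted blocklength. We provide the following results.

(i) An excess risk of order $\overline D$ is achievable. Moreover, the rates needed for a target risk are characterized up to a shift of each sensor's rate by a constant multiple of its Fisher score (Theorem 1). For a given total score, the resulting gap in sum-rate does not grow with the number of sensors. The converse requires the target to improve on the best single sensor by a margin and, for unequal priors, to be near the Bayes risk.

(ii) When the total score is fixed and the individual scores tend to zero, the optimal excess risk is determined asymptotically exactly, at all rates and for any priors (Theorem 2).

(iii) For a fixed network of at least two sensors and vanishing excess risk, the minimum sum-rate is given explicitly to within $\log_2(5/2)$ bits (Theorem 3).

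In information-theoretic terms, this is a CEO problem [2] with a binary source, Gaussian observation noise, and Hamming distortion. The CEO problem has been solved for Gaussian sources under squared error [3], [4] and under logarithmic loss [5]. Results for logarithmic loss yield upper bounds on classification error [6]. The closest result to ours that we know is due to Eswaran and Gastpar [7]. For sufficiently regular continuous sources in Gaussian noise under squared error, they bound the sum-rate with a gap that does not grow with the number of agents. Our results differ from theirs in two respects:

- Their converse needs a source of finite differential entropy, so it does not apply to a class label.
- Their bound on the gap diverges as the distortion approaches that of uncompressed data. Our gap stays bounded all the way to the Bayes risk.

In signal processing, quantizers have been designed for divergence criteria [8], [9] and for the mean-squared error of a function [10]. Classification error itself is treated algorithmically in [11], for uniform sources and particular protocols in [12], and for a single encoder in [13]. In statistical learning, the comparison inequalities for plug-in classifiers [14] already improve the exponent $1/3$ to $2/3$. To our knowledge, none of these works gives a comparable converse for the present problem.

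Our achievability proofs apply Berger–Tung coding [15], [16], and the main contribution lies in the converses. These borrow several ideas. Conditioning on the hidden source is the device of [3], [4], [17]. Changing variables in the Shannon lower bound, and matching test-channel noise to local sensitivity, follow the high-resolution theory of Linder and Zamir [18]. Exchanging summands for Gaussian ones, one at a time, is Lindeberg's method [19]. The new step is a non-asymptotic bound on the cost of exchanging an arbitrary rate-limited message for a Gaussian observation.

Section II states the problem. Section III gives the three theorems, Section IV a numerical comparison, and Section V the remaining questions. The longer proofs are in the appendices.

## II. Notation and Problem Statement

The class $C\in\{1,2\}$ has probabilities $p_1,p_2>0$, and $\nu=\ln(p_1/p_2)$. Given $C$, the observations $X_1,\dots,X_M$ are independent, with $X_i\sim\mathcal N(-\mu_i,\sigma_i^2)$ in class 1 and $X_i\sim\mathcal N(\mu_i,\sigma_i^2)$ in class 2. The pair $(C,\mathbf X)$ is drawn independently at each time. Information is measured in bits, and $\log$ has base 2.

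The Fisher score of sensor $i$ is $s_i=4\mu_i^2/\sigma_i^2$, assumed positive. Write $\mathbf s=(s_i)$, $S=\sum_i s_i$, and $s_{\max}=\max_i s_i$. We work with the log-likelihood ratios $Y_i=2\mu_iX_i/\sigma_i^2$, whose laws in the two classes are $\mathcal N(\mp s_i/2,s_i)$.

Gaussian observations of total score $v>0$ have Bayes risk
$$\Psi(v)=p_1Q\Big(\frac{v/2+\nu}{\sqrt v}\Big)+p_2Q\Big(\frac{v/2-\nu}{\sqrt v}\Big),$$
where $Q$ is the standard Gaussian tail. For $v\le0$, set $\Psi(v)=\min(p_1,p_2)$. Let $\phi_v$ be the $\mathcal N(0,v)$ density. Then
$$\Psi'(v)=-\tfrac12\sqrt{p_1p_2}\,g_v(\nu),\qquad g_v:=e^{-v/8}\phi_v. \tag{1}$$
Losing an amount $u$ of score causes the excess risk $F(u)=\Psi(S-u)-\Psi(S)$. By (1), $F$ is increasing on $[0,S]$, and it is convex there if $p_1=p_2$.

### A. Codes and Energy Models

A code of blocklength $n$ and rates $\mathbf R=(R_i)\ge0$ maps the $n$ observations of sensor $i$ to an index $W_i$ with at most $2^{nR_i}$ values. The fusion center estimates the $n$ labels from the indices. The risk of the code is its error-probability averaged over time. Let $P^*(\mathbf R)$ be the infimum of the risk over all blocklengths and codes. Time-sharing shows that $P^*$ is convex.

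As in [1], total energy is $\sum_iR_i$ in the *Linear Model* and $\sum_i2^{R_i}$ in the *Exponential Model*. The infima of these energies subject to $P^*(\mathbf R)\le P$ are denoted by $E^*_{\rm lin}(P)$ and $E^*_{\rm exp}(P)$. Define
$$D(\mathbf R)=\sum_is_i2^{-2R_i},\qquad \overline D(\mathbf R)=\sum_is_i\Big(1+\frac{s_i}4\Big)2^{-2R_i}.$$
The allocations of [1] minimize $\overline D$. For long blocks, Theorem 1 of [1] bounds the risk by
$$\min_{\xi>0}\Big[p_1Q\Big(\frac{S/2+\nu-\xi}{\sqrt S}\Big)+p_2Q\Big(\frac{S/2-\nu-\xi}{\sqrt S}\Big)+\frac{\overline D(\mathbf R)}{\xi^2}\Big]. \tag{2}$$

### B. From Codes to Test Systems

*Definition 1 (Test system):* A test system consists of channels $Y_i\to U_i$ that act independently. Its risk $P_U$ is the Bayes risk of guessing $C$ from $\mathbf U$. Its rates are $r_i=I(Y_i;U_i|C)$.

Both parts of the next lemma are standard.

*Lemma 1:* (a) If a test system with real outputs satisfies $R_i>I(Y_i;U_i|U_1,\dots,U_{i-1})$ for each nonconstant $U_i$, then $P^*(\mathbf R)\le P_U$.

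(b) For every code with rates $\mathbf R$ and risk $P$, there is a finite mixture of test systems with finite rates whose average risk is at most $P$ and whose average rates $\bar r_i$ satisfy
$$\bar r_i\le R_i,\qquad \sum_iR_i\ge\sum_i\bar r_i+H(C)-h_b(P). \tag{3}$$
Here $h_b$ is the binary entropy function.

*Proof:* (a) For finite alphabets, this is a corner point of the Berger–Tung inner bound [15], [16]. The conditional information equals $I(Y_i;U_i)-I(U_i;U_1,\dots,U_{i-1})$. To pass to real alphabets, first quantize the $U_i$ finely, which approximates both terms and the risk. Then quantize each $Y_i$ finely and average its channel over each cell. The first term does not increase, and the law of $(C,\mathbf U)$ converges by martingale convergence.

(b) Choose a time $t$ uniformly and condition on the labels at all other times. The observations at those times are then independent across sensors, and independent of everything at time $t$. Hence the channels $Y_i^{(t)}\to W_i$ form a test system. Its risk is at most the code's conditional error-probability at time $t$. Since a sensor's observations are independent given $C^n$,
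$$n\bar r_i=\sum_tI(Y_i^{(t)};W_i|C^n)\le H(W_i|C^n)\le nR_i.$$
Finally, $n\sum_iR_i\ge H(\mathbf W)=I(C^n;\mathbf W)+\sum_iH(W_i|C^n)$, and Fano's inequality gives $I(C^n;\mathbf W)\ge n(H(C)-h_b(P))$. ∎

## III. Energy-Risk Tradeoffs for Classification

### A. A Gap That Does Not Grow With the Number of Sensors

We write the target risk as $\Psi(S-\Delta)$, so that $\Delta$ is the amount of score we are prepared to lose.

**Theorem 1 (Energy-risk tradeoff within a constant gap):**

(a) For all $\mathbf R\ge 0$,
$$P^*(\mathbf R)\le\Psi\big(S-\overline D(\mathbf R)\big). \tag{4}$$
In particular,
$$D(\mathbf R)\le\Delta\ \Longrightarrow\ P^*(\mathbf R+\mathbf s/5)\le\Psi(S-\Delta).$$

(b) Fix $S$, $p_1$, and $\eta\in(0,S)$. There are constants $c,\Delta_0>0$, depending only on these three numbers, such that the following holds for every $M$ and all scores with sum $S$. Let $0<\Delta\le S-s_{\max}-\eta$. If $p_1\ne p_2$, assume also that $\Delta\le\Delta_0$. Then, for all $\mathbf R\ge0$,
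$$P^*(\mathbf R)\le\Psi(S-\Delta)\ \Longrightarrow\ D(\mathbf R+c\,\mathbf s)\le\Delta.$$

The converse rests on the following bound.

*Lemma 2 (Converse for test systems):* For each $\eta\in(0,S)$ there is $c=c(S,p_1,\eta)$ such that every test system satisfies
$$P_U\ge\Psi\big(S-\min\{D(\mathbf r+c\,\mathbf s),\ S-s_{\max}-2\eta\}\big).$$

*Proof overview:* The risk is a linear functional of a convolution with one factor per sensor. We exchange the factor of sensor $i$ for that of a Gaussian observation of score $s_i-D_i$, where $D_i\le s_i2^{-2r_i}$. If the other factors have a smooth convolution, the exchange costs only $O(s_iD_i)$. To obtain smoothness, we hand the fusion center one carefully chosen observation and apply the Berry–Esseen theorem to a group of the remaining messages. Appendices A and B give the full proof.

*Proof of Theorem 1:* (a) Sensors with $R_i=0$ send nothing. For the others, let $U_i$ be $Y_i$ plus independent Gaussian noise of variance $\tau_i=s_i(1+s_i/4)/(2^{2R_i}-1)$. Since $\operatorname{Var}Y_i\le s_i(1+s_i/4)$ and $U_i$ is not Gaussian, $I(Y_i;U_i)<R_i$. Given the class, $U_i$ is Gaussian, with score
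$$\frac{s_i^2}{s_i+\tau_i}=s_i-\frac{s_i(1+s_i/4)}{2^{2R_i}+s_i/4}.$$
Lemma 1(a) gives (4). The second claim follows from $1+s/4\le2^{2s/5}$.

(b) We will choose $c$ so that every test system with finite rates satisfies
$$P_U-\Psi(S)\ge F(\Delta)+\Delta F'(\Delta)\ln\frac u\Delta,\qquad u=D(\mathbf r+c\,\mathbf s). \tag{5}$$
This suffices. The function $\ln D(\mathbf r+c\,\mathbf s)$ is convex and decreasing in $\mathbf r$. By Lemma 1(b), (5) therefore also holds with $P^*(\mathbf R)$ in place of $P_U$ and $\mathbf R$ in place of $\mathbf r$. If $P^*(\mathbf R)\le\Psi(S-\Delta)$, the logarithm must then be nonpositive.

Put $S'=S-s_{\max}$, and suppose first that $p_1=p_2$. Apply Lemma 2 with $\eta'=\eta^2/(24S)$ in place of $\eta$. Enlarge $c$ so that $s2^{-2cs}\le\eta'$ for all $s>0$. Then $u\le S'+\eta'$. Since $F$ is convex, (5) follows from
$$\min\{u,S'-2\eta'\}-\Delta\ge\Delta\ln(u/\Delta).$$
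For $u\le S'-2\eta'$, this is the inequality $x-1\ge\ln x$. For larger $u$, the minimum is at least $u-3\eta'$, and $u-\Delta\ge\eta/2$. The claim then follows from
$$u-\Delta-\Delta\ln\frac u\Delta\ge\frac{(u-\Delta)^2}{2u}\ge\frac{\eta^2}{8S}=3\eta'.$$

For general priors, apply Lemma 2 with $\eta/4$ in place of $\eta$. Since $S'\ge\eta$, it gives $P_U-\Psi(S)\ge F(\min\{u,\eta/2\})$. Because $F'(0)>0$, there is $u_1\in(0,\eta/2]$ such that $uF'(u)$ increases on $(0,u_1]$. Thus $F$ is a convex function of $\ln u$ on this interval, which proves (5) when $u,\Delta\le u_1$. When $u>u_1$, the left side of (5) is at least $F(u_1)$. The right side is at most $F(\Delta)+\Delta F'(\Delta)\ln(S/\Delta)$, which tends to zero with $\Delta$. A small enough $\Delta_0\le u_1$ completes the proof. ∎

Minimizing energy subject to $D(\mathbf R)\le\Delta$ is a convex program. Its values in the two models are
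$$E^\circ_{\rm lin}=\sum_i\max\Big\{0,\frac12\log\frac{s_i}\theta\Big\},\qquad E^\circ_{\rm exp}=\sum_i\max\Big\{1,\Big(\frac{s_i}{\lambda}\Big)^{1/3}\Big\},$$
where $\sum_i\min\{s_i,\theta\}=\sum_i\min\{s_i,s_i^{1/3}\lambda^{2/3}\}=\Delta$. The two implications in Theorem 1 immediately give the following.

*Corollary 1 (Linear and Exponential Models):* Under the assumptions of Theorem 1(b), with $P=\Psi(S-\Delta)$,
$$-cS\le E^*_{\rm lin}(P)-E^\circ_{\rm lin}\le\frac S5,\qquad 2^{-cs_{\max}}\le\frac{E^*_{\rm exp}(P)}{E^\circ_{\rm exp}}\le2^{s_{\max}/5}.$$

*Remark 1:* For $M$ equal sensors, the minimum sum-rate in this range is $\frac M2\log(S/\Delta)+O(1)$, uniformly in $M$ and $\Delta$. Knowing the excess risk only up to a constant factor would leave an uncertainty of order $M$ bits.

### B. Weak Sensors at All Rates

Let $\breve F$ be the lower convex envelope of $\mathbf R\mapsto F(D(\mathbf R))$ on $[0,\infty)^M$. For equal priors this map is already convex, so
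$$\breve F(\mathbf R)=Q\Big(\tfrac12\sqrt{S-D(\mathbf R)}\Big)-Q\Big(\tfrac12\sqrt S\Big).$$

**Theorem 2 (Weak sensors):** Fix $S$, $p_1$, and $\varepsilon>0$. There is $\rho>0$ such that, whenever $s_{\max}\le\rho$,
$$(1-\varepsilon)\breve F(\mathbf R)\le P^*(\mathbf R)-\Psi(S)\le(1+\varepsilon)\breve F(\mathbf R)\qquad\text{for all }\mathbf R\ge0.$$

*Proof:* For $0<\beta\le1$, let $\vartheta(\beta)=\inf_{0<u\le S}F(\beta u)/F(u)$. The ratio $F(u)/u$ extends to a positive continuous function on $[0,S]$, so $\vartheta(\beta)\to1$ as $\beta\to1$.

By (4), $P^*(\mathbf R)-\Psi(S)\le F(D(\mathbf R))/\vartheta(\beta')$ with $\beta'=1/(1+s_{\max}/4)$. Since $P^*$ is convex, $F\circ D$ may be replaced by $\breve F$. This gives the upper bound.

Since $D(\mathbf r)\le S$, Lemma 2 gives $P_U-\Psi(S)\ge\vartheta(\beta)F(D(\mathbf r))$, where
$$\beta=\min\{2^{-2cs_{\max}},\,1-(s_{\max}+2\eta)/S\}.$$
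Average this using Lemma 1(b). As $\breve F$ is convex and nonincreasing, we obtain $P^*(\mathbf R)-\Psi(S)\ge\vartheta(\beta)\breve F(\mathbf R)$. Now choose $\eta$ small, and then $\rho$ small. ∎

### C. A Fixed Network at High Energy

Let $M\ge2$, and let $f_i$ be the unconditional density of $Y_i$. On the decision boundary $\sum_lY_l=\nu$, the conditional density of $Y_i$ is
$$\gamma_i(y)=\frac{g_{s_i}(y)\,g_{S-s_i}(\nu-y)}{g_S(\nu)},$$
which is that of $\mathcal N\big(\nu s_i/S,\ s_i(1-s_i/S)\big)$. With relative entropy in bits, define
$$a_i=|\Psi'(S)|\,s_i\,2^{-\mathrm{KL}(f_i\|\gamma_i)}.$$

**Theorem 3 (High energy):** Fix $M\ge2$, the scores, and the priors. Let $P=\Psi(S)+\epsilon$. As $\epsilon\downarrow0$,
$$-\log\frac52-o(1)\le E^*_{\rm lin}(P)-\frac12\sum_i\log\frac{Ma_i}\epsilon-I(C;\mathbf X)\le o(1),$$
$$\sqrt{1-\frac1M}-o(1)\le\frac{\sqrt\epsilon\,E^*_{\rm exp}(P)}{\big(\sum_ia_i^{1/3}\big)^{3/2}}\le\sqrt{1+\frac{s_{\max}}4}+o(1).$$

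The proof is in Appendix C.

*Remark 2:* At high energy, relevance is measured by $a_i$. A sensor saves $\frac12\mathrm{KL}(f_i\|\gamma_i)$ bits by describing most finely the values it takes when the decision is close. Comparing the means of $f_i$ and $\gamma_i$ shows that the total saving is at least $\frac{\nu^2}{4S}\log e$. The saving also diverges as $s_{\max}\to S$. Hence the gap $cS$ in Corollary 1 cannot be replaced by a universal constant.

## IV. Numerical Results

Take equal priors and $M=100$ sensors of score $0.04$, so that the Bayes risk is $Q(1)\approx0.159$. The table evaluates the two achievable bounds at equal rates.

| Bits per sensor | Excess risk in (2), from [1] | Excess risk in (4) |
|---|---|---|
| 2 | $0.35$ | $7.9\times10^{-3}$ |
| 4 | $0.13$ | $4.8\times10^{-4}$ |
| 8 | $0.019$ | $3.7\times10^{-6}$ |

In this example, (4) guarantees a lower risk at two bits per sensor than (2) does at eight.

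## V. Discussions and Conclusions

The allocation in [1] was derived from a surrogate criterion, the distortion of the decision variable. In the range covered by Theorem 1, allocating by Fisher score is nearly optimal for the risk itself. Binning, structured codes, and nonlinear processing can together save only a bounded number of bits.

Several questions remain. We have not optimized $c$, and it may be large when $S$ is large or $\eta$ is small. For unequal priors and low energy, our sharp result is Theorem 2, which needs weak sensors. Theorem 3 leaves the exact high-energy constant open. Our converses hold at every blocklength, but our achievability results use long blocks, as do the allocation lemmas of [1]. We have not treated conditionally correlated sensors or unknown parameters.

## Appendix A: Estimates for One Sensor

In Appendices A and B, the constants in $\lesssim$ and $O(\cdot)$ depend only on $S$, $p_1$, and $\eta$. We write $\mathbb E_1,\mathbb E_2$ for expectations given the class, and $\mathbb E$ for the unconditional one.

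**Risk as a convolution.** The log-likelihood ratio of $U_i$ is $\hat Y_i=\ln\mathbb E_1[e^{Y_i}|U_i]$. Its laws in the two classes are $e^{\mp y/2}m_i(dy)$ for a positive measure $m_i$. To *reveal* sensor $i$ means to replace $U_i$ by $Y_i$. This replaces $m_i$ by $g_{s_i}$ and does not increase the risk.

Let $k(y)=e^{-|y|/2}$ and $\mathcal P(\zeta)=\sqrt{p_1p_2}\,(k*\zeta)(\nu)$. Log-likelihood ratios add, and $\min\{p_1e^{-y/2},p_2e^{y/2}\}=\sqrt{p_1p_2}\,k(\nu-y)$. Therefore
$$P_U=\mathcal P(m_1*\cdots*m_M),\qquad\Psi(v)=\mathcal P(g_v).$$
We have $g_u*g_v=g_{u+v}$ and $\partial_vg_v=\frac12(g_v''-g_v/4)$. Also, $k/4-k''$ is the unit mass at zero. It follows that
$$\partial_v(k*g_v)=-g_v/2. \tag{6}$$

**Moments.** Fix a sensor and drop its index. Conditional Jensen gives
$$\mathbb E_1e^{z\hat Y}\le e^{sz(z-1)/2}\quad(z\notin(0,1)),\qquad e^{-s/8}\le m(\mathbb R)\le1. \tag{7}$$
Since $\mathbb E_2e^{z\hat Y}=\mathbb E_1e^{(z+1)\hat Y}$, both classes give $e^{z\hat Y}$ a mean of at most $e^S$ when $z=\pm\sqrt{S/s}$. By data processing for relative entropy, $-\mathbb E_1\hat Y$ and $\mathbb E_2\hat Y$ lie in $[0,s/2]$. Hence
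$$|\mathbb E\hat Y|\le s/2,\qquad \mathbb E_1|\hat Y|^p+\mathbb E_2|\hat Y|^p\lesssim s^{p/2}\quad(p=2,3,4). \tag{8}$$
The same bounds hold for $Y$. The absolute moment bounds also hold under $m$, which is dominated by the average of the two class laws.

**The loss due to one message.** Put $\delta=k*(m-g_s)$. For $v>0$ and a nonzero finite positive measure $\zeta$, let
$$K(y)=(g_v*\zeta)(\nu-y). \tag{9}$$
Then
$$\mathcal P(m*g_v*\zeta)-\mathcal P(g_{v+s}*\zeta)=\sqrt{p_1p_2}\int\delta K. \tag{10}$$
The function $K(y)e^{y^2/2v}$ is a mixture of exponentials, so it is log-convex. Thus
$$\ln K(y)\ge\ln K(0)+\frac{K'(0)}{K(0)}y-\frac{y^2}{2v}. \tag{11}$$

Let $\omega(y)=p_1e^{-y/2}+p_2e^{y/2}$, so that $Y$ has density $\omega g_s$. For any positive continuous $K$, and with $N=x-\hat x$, define
$$\Gamma_K(x,\hat x)=\frac{\Big(\int_0^1(\omega K)(x-tN)\,dt\Big)^2}{\omega(x)^3\int_0^12t\,\frac{\sinh(tN/2)}{tN/2}\,K(x-tN)\,dt}.$$
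This function is positive and continuous, and $\Gamma_K(x,x)=K(x)/\omega(x)$.

*Lemma 3:* We have $\delta\ge0$. If $K$ is positive and continuous and $|\ln K|$ is bounded by a polynomial, then
$$\int\delta K\ge\frac s2\,2^{-2r}\exp\mathbb E\ln\Gamma_K(Y,\hat Y).$$

*Proof:* By definition, $\delta(y)=e^{-y/2}\,\mathbb E_1[\min(e^y,e^{\hat Y})-\min(e^y,e^Y)]$. Inside the expectation, the first minimum may be replaced by $e^y1\{\hat Y>y\}+e^Y1\{\hat Y\le y\}$. The class-1 law of $(Y,U)$ has density $e^{-Y/2}/\omega(Y)$ with respect to the unconditional law. So
$$\delta(y)=\mathbb E\Big[\frac{2\sinh(|Y-y|/2)}{\omega(Y)}\,1\{\hat Y\le y<Y\text{ or }Y<y<\hat Y\}\Big]\ge0.$$
By Tonelli's theorem,
$$\int\delta K=\mathbb E\,d(Y,\hat Y),\qquad d(x,\hat x)=\frac1{\omega(x)}\int_{\hat x}^x2\sinh\Big(\frac{x-y}2\Big)K(y)\,dy. \tag{12}$$
Differentiation gives $\partial_xd=\omega(x)^{-2}\int_{\hat x}^x\omega K$, and hence $(\partial_xd)^2/(2d)=\Gamma_K$ off the diagonal. Therefore $\chi(x,\hat x)=\operatorname{sgn}(x-\hat x)\sqrt{2d(x,\hat x)}$ is strictly increasing and $C^1$ in $x$, with derivative $\sqrt{\Gamma_K}$.

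We may assume $r<\infty$. Put $Z=\chi(Y,\hat Y)$. Since $\hat Y$ is a function of $U$,
$$\tfrac12\log(2\pi e\,\mathbb EZ^2)\ge h(Z|U)=h(Y|U)+\tfrac12\mathbb E\log\Gamma_K(Y,\hat Y).$$
Finally, $\mathbb EZ^2=2\int\delta K$ and $h(Y|U)\ge h(Y|U,C)=\frac12\log(2\pi es)-r$. ∎

*Lemma 4 (Exchange for a Gaussian observation):* Let $K$ be as in (9), let $\kappa=\|K\|_\infty+\|K''\|_\infty$, and let $0\le D\le s2^{-2r}$. Then
$$\int\delta K\ge\frac D2K(0)\exp\Big(-O\Big(s\Big(1+\frac sv\Big)\frac{\kappa}{K(0)}\Big)\Big). \tag{13}$$
If $v\ge s$, then
$$\mathcal P(m*g_v*\zeta)\ge\mathcal P(g_{v+s-D}*\zeta)-O(\kappa sD). \tag{14}$$

*Proof:* Put $A=\sqrt{\kappa/K(0)}\ge1$ and $a=K'(0)/K(0)$. Since $0<K(y)/K(0)\le1+ay+A^2y^2/2$ for all $y$, we have $a^2\le2A^2$.

For $|y|\le1/(4A)$, use $K(y)/K(0)\ge1+ay-A^2y^2/2$ together with $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives $\ln(K(y)/K(0))\ge ay-3A^2y^2$. For larger $|y|$, use (11) and $y^2\le16A^2y^4$. In both cases,
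$$K(y)\ge\tilde K(y):=K(0)e^{ay-q(y)},\qquad q(y)=A^2(3y^2+8y^4/v).$$

We now bound $\Gamma_{\tilde K}$ from below. With $b=(p_2-p_1)/2$, Jensen's inequality and Hoeffding's lemma give $by\le\ln\omega(y)\le by+y^2/8$. In the numerator of $\Gamma_{\tilde K}$, use Jensen's inequality and the convexity of $q$. In the denominator, discard $q$, use $\sinh(u)/u\le e^{u^2/6}$, and apply Hoeffding's lemma to the density $2t$ on $[0,1]$. The result is
$$\begin{aligned}\ln\frac{\Gamma_{\tilde K}(x,\hat x)}{K(0)}\ge{}&(a+b)(x+\hat x)-3bx-a\Big(x-\frac{2N}3\Big)\\&-q(x)-q(\hat x)-\frac{3x^2}8-\Big(\frac1{24}+\frac{a^2}8\Big)N^2.\end{aligned}$$
Substitute $(Y,\hat Y)$ and use (8). The linear terms have expectation $O(As)$, and the others have expectation $O(A^2s(1+s/v))$. Since $\int\delta K\ge\int\delta\tilde K$, Lemma 3 gives (13).

If $v\ge s$, then (13) and $e^{-x}\ge1-x$ give $\int\delta K\ge\frac D2K(0)-O(\kappa sD)$. On the other hand, (6) and Taylor's theorem give
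$$\frac{\mathcal P(g_{v+s-D}*\zeta)-\mathcal P(g_{v+s}*\zeta)}{\sqrt{p_1p_2}}=\frac12\int_{s-D}^s\!\int g_u(y)K(y)\,dy\,du\le\frac D2\Big(K(0)+\frac{\kappa s}2\Big).$$
Comparing with (10) proves (14). ∎

## Appendix B: Proof of Lemma 2

Let $\rho_0=\eta^2/(16S)$, so that $\rho_0\le\eta/16$. Let $\mathcal I$ be any set of sensors with scores at most $\rho_0$. Let $0\le D_i\le s_i2^{-2r_i}$ for all $i$, and suppose that
$$\sum_{i\in\mathcal I}D_i\le S-s_{\max}-\eta,\qquad P_U\le\Psi(s_{\max}+\eta). \tag{15}$$
Put $B=\sum_{i\in\mathcal I}s_iD_i$. Steps 1–3 show that
$$P_U\ge\Psi\Big(S-\sum_{i\in\mathcal I}D_i\Big)-c_1B+c_2\max_{\ell\notin\mathcal I}D_\ell, \tag{16}$$
where $c_1,c_2>0$ depend only on $S,p_1,\eta$, and an empty maximum is zero. Step 4 deduces the lemma.

**Step 1: Grouping the sensors.** Let $\ell$ attain the maximum. If there is no such sensor, set $s_\ell=D_\ell=0$ and omit its factor below. Reveal all other sensors outside $\mathcal I$. Using $g_{u+v}=g_u*g_v$, split each of them into revealed sensors of score at most $\rho_0$, and add these to $\mathcal I$ with $D_i=0$. The risk does not increase, and the right side of (16) is unchanged. With $v_i=s_i-D_i$, we now have
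$$\sum_{i\in\mathcal I}v_i\ge\eta,\qquad P_U\le\Psi(s_\ell+\eta),\qquad s_\ell+\eta\le S.$$

Let $\mathcal J=\{i\in\mathcal I:D_i\le8B/\eta\}$. By Markov's inequality, $\mathcal I\setminus\mathcal J$ has total score at most $\eta/8$. Put $\alpha=\eta/(2S)$. Sensors with $v_i<\alpha s_i$ contribute at most $\eta/2$ to $\sum v_i$. So the members of $\mathcal J$ with $v_i\ge\alpha s_i$ have total score at least $3\eta/8$.

Let $j$ have the largest score in $\mathcal J$. Since scores in $\mathcal I$ are at most $\eta/16$, we can choose $\mathcal G\subset\mathcal J\setminus\{j\}$ with total score in $[\eta/8,\eta/4]$ and with $v_i\ge\alpha s_i$ for all $i\in\mathcal G$. Let $\mathcal H=\mathcal J\setminus(\mathcal G\cup\{j\})$. The sensors outside $\mathcal H$ have total score at most $s_\ell+\eta/2$.

**Step 2: The messages in $\mathcal H$ provide smoothness.** Let $T$ be the total variation distance between the two class laws of $(U_i)_{i\in\mathcal H}$. Replacing their class-2 law by their class-1 law makes these messages useless, and changes any error-probability by at most $T$. Thus $P_U\ge\Psi(s_\ell+\eta/2)-T$. By (1),
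$$T\ge\Psi(s_\ell+\eta/2)-\Psi(s_\ell+\eta)\gtrsim1.$$

Let $m_{\mathcal H}$ be the convolution of the $m_i$ over $\mathcal H$. Let $Z,Z'$ be independent with law $m_{\mathcal H}/m_{\mathcal H}(\mathbb R)$, and let $V=\operatorname{Var}Z$. Both class laws have mass one, so $\mathbb E\sinh(Z/2)=0$. By (7), $\mathbb Ee^{\pm Z}\le e^{S/2}$. Therefore
$$\begin{aligned}T=\int|\sinh(y/2)|\,dm_{\mathcal H}&\le\mathbb E|\sinh(Z/2)-\sinh(Z'/2)|\\&\le\tfrac12\mathbb E\big[|Z-Z'|\cosh(Z/2)\big]\lesssim\sqrt V.\end{aligned}$$
Hence $V\gtrsim1$.

The Berry–Esseen theorem [20, Sec. XVI.5] concerns a sum of independent variables with total variance $V$. It bounds the uniform distance between the distribution function of the sum and that of the matching Gaussian by an absolute constant times $V^{-3/2}$ times the sum of the third absolute central moments. By (7) and (8), this distance for $Z$ is $\lesssim\sum_{\mathcal H}s_i^{3/2}\lesssim\sqrt{s_j}$. Integration by parts gives, for $p=0,2$,
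$$\|g_v^{(p)}*m_{\mathcal H}\|_\infty\le\|\phi_{v+V}^{(p)}\|_\infty+O(\sqrt{s_j})\,\|\phi_v^{(p+1)}\|_1.$$
Convolution with a measure of mass at most one does not increase the left side. So if $\zeta$ is the convolution of $m_{\mathcal H}$ with such a measure and $v\le S$, the kernel (9) satisfies
$$\kappa\lesssim1+\sqrt{s_j}\,v^{-3/2}. \tag{17}$$

**Step 3: The exchanges.** Reveal sensor $j$, which creates a Gaussian factor $g_{s_j}$. Apply (14) to the members of $\mathcal G$ in turn, absorbing each new factor $g_{v_i}$ into the Gaussian factor.

Let $t_i$ be the total score of the members treated before $i$. At the turn of $i$, the Gaussian factor has parameter $v\ge s_j\ge s_i$, and also $v\ge\alpha(s_j+t_i)$. Because $s_i\le s_j$,
$$\sum_{i\in\mathcal G}\frac{s_i}{(s_j+t_i)^{3/2}}\le2^{3/2}\int_0^\infty\frac{dt}{(s_j+t)^{3/2}}=\frac{2^{5/2}}{\sqrt{s_j}}.$$
By (17) and $D_i\le8B/\eta$, these exchanges have total cost
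$$\lesssim\sum_{i\in\mathcal G}s_iD_i\Big(1+\frac{\sqrt{s_j}}{(s_j+t_i)^{3/2}}\Big)\lesssim B.$$

The Gaussian factor now has $v\ge\alpha\eta/8=\rho_0$. From here on, $\kappa\lesssim1$ and $v\ge s_i$ for every $i\in\mathcal I$. We can therefore exchange all remaining members of $\mathcal I\setminus\{j\}$ at a further cost $O(B)$. This gives
$$P_U\ge\mathcal P(m_\ell*g_{v_*})-O(B),\qquad v_*=D_j+\sum_{i\in\mathcal I}v_i\in[\eta,S].$$
The kernel $K(y)=g_{v_*}(\nu-y)$ has $K(0)\gtrsim1$ and $\kappa\lesssim1$. By (10) and (13),
$$\mathcal P(m_\ell*g_{v_*})\ge\Psi(v_*+s_\ell)+c_2D_\ell.$$
Here $v_*+s_\ell=S-\sum_{\mathcal I}D_i+D_j$. Since $D_j\le8B/\eta$ and $\Psi$ is Lipschitz on $[\eta,S]$, (16) follows.

**Step 4: From (16) to a shift of rates.** Return to the original system. Choose constants $0<\lambda_-\le\lambda_+$ that bound $|\Psi'|$ on $[\eta,S]$. Put
$$c_3=\frac{c_1}{\lambda_-},\qquad\rho=\min\Big\{\rho_0,\frac{\eta}{2c_3S}\Big\},\qquad\beta_0=\min\Big\{1,\frac{c_2\rho}{S\lambda_+}\Big\}.$$
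Let $\mathcal I=\{i:s_i\le\rho\}$. Set $\beta_i=1-c_3s_i$ for $i\in\mathcal I$, and $\beta_i=\beta_0$ otherwise. Take $c=\max\{c_3,\log(1/\beta_0)/(2\rho)\}$. Since $1-x\ge2^{-2x}$ on $[0,1/2]$, we have $\beta_i\ge2^{-2cs_i}$ for all $i$.

Let $u$ be the minimum in the statement of the lemma. If $u\le0$ or $P_U>\Psi(s_{\max}+\eta)$, there is nothing to prove. Otherwise, since $\sum_i\beta_is_i2^{-2r_i}\ge u$, we can choose $0\le D_i\le s_i2^{-2r_i}$ with $\sum_i\beta_iD_i=u$. Then
$$\sum_{i\in\mathcal I}D_i\le u+c_3\rho S\le S-s_{\max}-\eta,$$
so (15) holds. At most $S/\rho$ sensors lie outside $\mathcal I$. Hence (16) gives
$$P_U\ge\Psi\Big(S-\sum_{i\in\mathcal I}D_i\Big)-\lambda_-c_3B+\lambda_+\beta_0\sum_{i\notin\mathcal I}D_i.$$
By the mean value theorem on $[\eta,S]$, the first two terms sum to at least $\Psi(S-\sum_{\mathcal I}\beta_iD_i)$. Adding the third gives at least $\Psi(S-u)$. ∎

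## Appendix C: Proof of Theorem 3

Constants here may depend on the fixed network.

**Achievability.** Fix positive weights $\alpha_i$ with sum one, and fix $b>1$. Let $\varphi_i$ be $f_i/\gamma_i$ clipped to $[1/b,b]$. With independent standard Gaussians $Z_i$, put
$$U_i=Y_i+\sqrt{\tau\alpha_i\varphi_i(Y_i)}\,Z_i.$$
Since $\operatorname{Var}(U_i|C)=s_i+O(\tau)$, the Gaussian bound on entropy gives, as $\tau\to0$,
$$r_i\le\tfrac12\log\frac{s_i}{\tau\alpha_i}-\tfrac12\mathbb E\log\varphi_i(Y_i)+o(1).$$

Let $L=\sum_iY_i$ and $\Phi=\sum_i\alpha_i\varphi_i(Y_i)$. The law of $\mathbf Y$ given $L$ does not depend on the class. The rule that compares $\sum_iU_i$ with $\nu$ therefore has excess risk
$$\sqrt{p_1p_2}\int2\sinh\Big(\frac{|z|}2\Big)g_S(\nu+z)\,\mathbb E\Big[Q\Big(\frac{|z|}{\sqrt{\tau\Phi}}\Big)\Big|L=\nu+z\Big]dz.$$
Substitute $z=\sqrt\tau\,u$. By dominated convergence and $\int|u|Q(|u|)\,du=1/2$, this equals
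$$(1+o(1))\,\tau\,|\Psi'(S)|\sum_i\alpha_i\int\varphi_i\gamma_i.$$
As $b\to\infty$, we have $\int\varphi_i\gamma_i\to1$ and $\mathbb E\log\varphi_i(Y_i)\to\mathrm{KL}(f_i\|\gamma_i)$. Letting $b$ grow slowly, we obtain test systems with excess risk at most $\epsilon$ and
$$r_i\le\tfrac12\log\frac{a_i}{\alpha_i\epsilon}+o(1).$$

The conditional informations in Lemma 1(a) sum to $I(\mathbf Y;\mathbf U)\le\sum_ir_i+I(C;\mathbf X)$. The $i$th is at most $r_i+I(C;Y_i)\le r_i+\frac12\log(1+s_i/4)$. Taking $\alpha_i=1/M$ gives the upper bound for the Linear Model. Taking $\alpha_i\propto a_i^{1/3}$ gives the one for the Exponential Model.

**Converse for test systems.** Let $G(\mathbf r)=\sum_ia_i2^{-2r_i}$. Consider any sequence of test systems with finite rates whose excess risk tends to zero.

First reveal all sensors except $i$. By (10) and (12), $\mathbb E\,d(Y_i,\hat Y_i)\to0$, where $d$ is built from $K_i(y)=g_{S-s_i}(\nu-y)$. This $d$ is continuous and positive off the diagonal, and $(Y_i,\hat Y_i)$ is tight by (8). Hence $Y_i-\hat Y_i\to0$ in probability. Since $\hat Y_i$ has law $\omega m_i$ and $1/\omega$ is bounded and continuous, $m_i\to g_{s_i}$ weakly.

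Now start again from the given systems. Fix $j$, reveal sensor $j$, and then reveal the others one at a time in a fixed order. Revealing $i\ne j$ lowers the risk by $\sqrt{p_1p_2}\int\delta_iK$, where $K$ has the form (9) with a fixed $v\ge s_j$ and with $\zeta$ of mass at most one.

These kernels are uniformly bounded and uniformly Lipschitz. By the weak convergence above, they converge to $K_i$ locally uniformly. By (11), $|\ln K(y)|=O(1+y^2)$ uniformly along the sequence, and so $|\ln\Gamma_K(x,\hat x)|=O(1+x^2+\hat x^2)$. The fourth moments in (8) give uniform integrability. Therefore
$$\mathbb E\log\Gamma_K(Y_i,\hat Y_i)\to\mathbb E\log\frac{K_i(Y_i)}{\omega(Y_i)}=\log g_S(\nu)-\mathrm{KL}(f_i\|\gamma_i).$$
By Lemma 3 and (1), revealing $i$ lowers the risk by at least $(1-o(1))a_i2^{-2r_i}$. Sum over $i\ne j$, and then average over $j$. The excess risk is at least $(1-1/M-o(1))G(\mathbf r)$.

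The sequence was arbitrary. So for each $\beta\in(0,1-1/M)$ there is $\epsilon_1>0$ such that every test system with finite rates satisfies
$$P_U-\Psi(S)\ge\min\{\beta G(\mathbf r),\epsilon_1\}. \tag{18}$$

**Converse for codes.** Suppose $P^*(\mathbf R)\le\Psi(S)+\epsilon$, and take a code with excess risk at most $\epsilon'=\epsilon(1+\epsilon)$. For small $\epsilon$, we have $\epsilon'(1+\ln(G(\mathbf 0)/\epsilon'))\le\epsilon_1$. The right side of (18) is then at least $\epsilon'(1+\ln(\beta G(\mathbf r)/\epsilon'))$. Averaging with Lemma 1(b) and using the convexity of $\ln G$, we get
$$\beta G(\mathbf R)\le\beta G(\bar{\mathbf r})\le\epsilon'. \tag{19}$$

Hölder's inequality gives $\sum_ia_i^{1/3}\le G(\mathbf R)^{1/3}\big(\sum_i2^{R_i}\big)^{2/3}$. Together with (19) and $\beta\uparrow1-1/M$, this proves the lower bound for the Exponential Model.

For the Linear Model, apply the arithmetic-geometric mean inequality to $G(\bar{\mathbf r})$ and use (3):
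$$\sum_iR_i\ge\frac12\sum_i\log\frac{Ma_i}{\epsilon}+\frac M2\log\beta+H(C)-h_b(\Psi(S))-o(1).$$
For $M\ge2$, we have $\frac M2\log(1-1/M)\ge-1$. The elementary bounds $2\min(x,1-x)\le h_b(x)\le2x+\log\frac54$ give
$$h_b(\Psi(S))\le2\Psi(S)+\log\tfrac54\le H(C|\mathbf X)+\log\tfrac54.$$
Letting $\beta\uparrow1-1/M$ leaves a total gap of at most $1+\log\frac54=\log\frac52$. ∎
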